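# Weakly Dependent Gaussian Pairs, Nonlinear Features, and the Fibonacci Staircase

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a Gaussian vector pair of fixed dimension whose canonical correlations vanish as powers of a parameter $\epsilon$. We determine the exponents of the canonical correlations that separately computed nonlinear features can have, if the features must be jointly Gaussian up to a total variation error smaller than every power of $\epsilon$. For two modes, the criterion is the one for symplectically embedding one four-dimensional ellipsoid in another. Starting from correlations $(\epsilon,\epsilon^a)$, the best second correlation is $\epsilon^{c(a)+o(1)}$, where $c$ is the McDuff–Schlenk Fibonacci staircase. Canonical correlation analysis (CCA) thus has the optimal exponent exactly when $a\le2$, and for $a\ge(17/6)^2$ the exponent falls from $a$ to $\sqrt a$. For $a>2$, features at this limit cannot be exactly jointly Gaussian. Just above the staircase we give stretched-exponential upper and lower bounds on the error, whose exponents match over the first flat step.**

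## I. Introduction

Huang, Wornell, and Zheng [1] showed that several feature selection problems for a Gaussian pair $(X,Y)$ have a common solution under weak dependence: the leading singular vectors of the canonical dependence matrix (CDM). Their features are linear and their variables are jointly Gaussian. In that class, the $k$th canonical correlation of an extracted pair cannot exceed the $k$th singular value of the CDM. When the spectrum decays quickly, the weakest of $k$ features therefore carries very little dependence.

We ask how far this limit can be moved. In the Markov chain
$$U\leftrightarrow X\leftrightarrow Y\leftrightarrow V, \tag{1}$$
we allow arbitrary channels $P_{U|X}$ and $P_{V|Y}$. We still require $(U,V)$ to be jointly Gaussian, up to an error that no power expansion in the dependence parameter can detect.

This is a one-sample problem of non-interactive simulation. In the usual version [2], arbitrarily many samples are available. Matrix orderings are known for one-sided processing of normal experiments [3] and for linear two-sided processing of Gaussian channels [4]. Painsky and Tishby [5] seek nonlinear features that are Gaussian and highly correlated, and in quantum information, non-Gaussian operations are known to help in converting pure Gaussian states [6]. The closest tool for our purposes is the spectral data processing inequality of Kang and Ulukus [7]: local processing cannot increase any singular value of the conditional expectation operator.

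Section III shows that, at the level of exponents, this necessary condition is also sufficient for weakly dependent Gaussian pairs of any fixed dimensions. It also gives the exact error exponent when the condition fails. Section IV treats errors smaller than every power of $\epsilon$, where two further obstructions appear. Section V evaluates the two-mode criterion using theorems of McDuff [8] and McDuff and Schlenk [9]. The gains concern the weaker features and come at the expense of the stronger ones. The order of the sum objectives in [1] is not improved.

## II. Gaussian Conversion Framework

We work in canonical coordinates, so that $(X_i,Y_i)$, $1\le i\le K$, are independent standard Gaussian pairs with correlations $1>\sigma_1\ge\dots\ge\sigma_K>0$. Uncorrelated coordinates only supply private randomness and are omitted. Denote this law by $Q_\sigma$. The target is $Q_\tau$, with $k$ modes.

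Let $\gamma$ be the standard Gaussian measure and $h_\alpha$ its orthonormal Hermite polynomials. For a multi-index $\alpha$, write $|\alpha|=\sum_i\alpha_i$ and $\sigma^\alpha=\prod_i\sigma_i^{\alpha_i}$. By Mehler's formula, the density of $Q_\sigma$ with respect to $\gamma\otimes\gamma$ is
$$L_\sigma(x,y)=\sum_\alpha\sigma^\alpha h_\alpha(x)h_\alpha(y). \tag{2}$$
Hence, in any chain (1) and for bounded $\psi,\chi$,
$$\mathbb E[\psi(U)\chi(V)]=\sum_\alpha\sigma^\alpha\,\mathbb E[\psi(U)h_\alpha(X)]\,\mathbb E[\chi(V)h_\alpha(Y)]. \tag{3}$$
We also use the following consequence of hypercontractivity [10]:
$$\|h_\alpha\|_p\le(p-1)^{|\alpha|/2},\qquad p\ge2. \tag{4}$$

**Definition 1** (Conversion Error). $\delta(\sigma,\tau)$ is the infimum of the total variation distance $d_{\rm TV}(P_{U,V},Q_\tau)$ over all chains (1) with $(X,Y)\sim Q_\sigma$.

Fix $0<a_1\le\dots\le a_K$ and $0<b_1\le\dots\le b_k$, and let $\epsilon\to0$. Throughout the asymptotic statements, $\sigma$ has *exponents* $\mathbf a$ and $\tau$ has exponents $\mathbf b$, meaning that
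$$\sigma_i=\epsilon^{a_i+o(1)},\qquad\tau_j=\epsilon^{b_j+o(1)}.$$

**Definition 2** (Attainability). The vector $\mathbf b$ is *attainable* if some $\tau$ with exponents $\mathbf b$ satisfies $\delta(\sigma,\tau)=O(\epsilon^T)$ for every $T$.

List the numbers $\mathbf a\cdot\alpha$, $\alpha\in\mathbb Z_{\ge0}^K$, with multiplicity, as
$$0=N_0(\mathbf a)<N_1(\mathbf a)\le N_2(\mathbf a)\le\cdots.$$
We write $N(\mathbf a)\le N(\mathbf b)$ for termwise inequality. Equivalently, $n_{\mathbf a}(T)\ge n_{\mathbf b}(T)$ for all $T$, where $n_{\mathbf a}(T)\triangleq\#\{\alpha:\mathbf a\cdot\alpha\le T\}$. Finally, let
$$\kappa\triangleq\min\{N_n(\mathbf b):N_n(\mathbf b)<N_n(\mathbf a)\},$$
with $\kappa=\infty$ if this set is empty.

## III. Nonlinear Feature Selection

Our construction lets each term in the expansion (2) of the source carry one term of the target. The two terms need not have the same degree.

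### A. Bounded Canonical Functions

Hermite polynomials are unbounded, so they cannot be used directly to perturb a channel. The following lemma replaces them by bounded functions without losing any power of $\sigma$.

**Lemma 1.** *For a standard scalar Gaussian pair with correlation $\sigma\in(0,1)$, there are real functions $\phi_0=1,\phi_1,\phi_2,\dots$ such that*
$$\mathbb E[\phi_m(X)\phi_n(Y)]=\mathbb 1_{m=n},\qquad\|\phi_m\|_\infty\le54^m\sigma^{-m/2}.$$

*Proof.* Let $\mathcal F_m$ be the span of the first $m+1$ functions in the list
$$1,\ \sin x,\ \cos x,\ \sin(\sqrt2x),\ \cos(\sqrt2x),\ \sin(\sqrt3x),\ \dots.$$
Let $\Pi_m$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $m$. We claim that
$$\|f\|_\infty\le54^m\|\Pi_mf\|_2,\qquad f\in\mathcal F_m. \tag{5}$$
This is clear for $m=0$, so let $m\ge1$.

Write the even part of $f$ as $\sum_{j=0}^pc_je^{j/2}\cos(\sqrt j\,x)$, with $p=\lfloor m/2\rfloor$. Since $\sqrt{n!}\,\mathbb E[e^{isX}h_n(X)]=(is)^ne^{-s^2/2}$, pairing with $h_{2l}$ gives
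$$\Big|\sum_jc_jj^l\Big|\le\sqrt{(2l)!}\,\|\Pi_mf\|_2\le(2p)^l\|\Pi_mf\|_2,\qquad0\le l\le p.$$
We recover $c_j$ from these sums by expanding the Lagrange polynomial $\prod_{i\ne j}(z-i)/(j-i)$ in powers of $z$. This yields
$$|c_j|\le\|\Pi_mf\|_2\prod_{i\ne j}\frac{2p+i}{|j-i|}\le\frac{(3p)^p}{j!\,(p-j)!}\|\Pi_mf\|_2.$$
The even part is thus bounded by $e^{p/2}\frac{(6p)^p}{p!}\|\Pi_mf\|_2\le27^p\|\Pi_mf\|_2$.

Write the odd part as $\sum_{j=1}^pc_je^{j/2}j^{-1/2}\sin(\sqrt j\,x)$, now with $p=\lceil m/2\rceil$. Pairing with $h_{2l+1}$ gives the same bound $(2p)^l\|\Pi_mf\|_2$ for $0\le l<p$. Interpolation at $1,\dots,p$ then gives $\sum_j|c_j|\le\frac{(6p)^{p-1}}{(p-1)!}\|\Pi_mf\|_2$. So the odd part is also bounded by $27^p\|\Pi_mf\|_2$, and (5) follows.

By (2), the symmetric form $\langle f,g\rangle_\sigma=\mathbb E[f(X)g(Y)]$ satisfies $\langle f,f\rangle_\sigma\ge\sigma^m\|\Pi_mf\|_2^2$. Apply Gram–Schmidt to the list with respect to this form. Then $\phi_m\in\mathcal F_m$, and (5) gives the stated bound. □

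### B. Transferring Modes

The channels below are linear perturbations of a fixed output distribution, in the manner of the local information geometry of [11].

**Lemma 2.** *There is a constant $C_k$ with the following property. Let $\tau_1\le1/4$ and $R\ge2$. Let $\beta\mapsto\alpha(\beta)$ be an injection from a set $I\subseteq\mathbb Z_{\ge0}^k\setminus\{0\}$ into $\mathbb Z_{\ge0}^K\setminus\{0\}$ such that*
$$C_k\sum_{\beta\in I}54^{|\alpha(\beta)|}R^{|\beta|}\Big(\frac{\tau^\beta}{\sigma^{\alpha(\beta)}}\Big)^{1/2}\le1. \tag{6}$$
*Then there is a measurable $\mathbf f:\mathbb R^K\to\mathbb R^k$ such that $\mathbf f(X)$ and $\mathbf f(Y)$ are each standard Gaussian, and their joint density $L$ with respect to $\gamma\otimes\gamma$ satisfies*
$$\|L-L_\tau\|_2\le\Big(\sum_{\beta\notin I\cup\{0\}}\tau^{2\beta}\Big)^{1/2}+C_ke^{-R^2/16}. \tag{7}$$
*In particular, the right side bounds $\delta(\sigma,\tau)$.*

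*Proof.* Let $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$, using Lemma 1 with correlation $\sigma_i$ in coordinate $i$. Let $\tilde h_\beta$ be $h_\beta\mathbb 1_{\|u\|\le R}$ minus its Gaussian mean. Mehler's formula gives
$$\sum_\beta\rho^{|\beta|}h_\beta(u)^2=(1-\rho^2)^{-k/2}e^{\rho\|u\|^2/(1+\rho)}.$$
Taking $\rho=R^{-2}$ shows that $\|\tilde h_\beta\|_\infty\le C_kR^{|\beta|}$.

Use on both sides the channel
$$P(du|x)=\Big[1+\sum_{\beta\in I}\tau^{\beta/2}\,\tilde h_\beta(u)\,\phi_{\alpha(\beta)}(x)\Big]\gamma(du).$$
By (6), the series converges uniformly and the bracket is nonnegative. The channel has mass one because each $\tilde h_\beta$ is centered. By Lemma 1, the outputs are standard Gaussian and their joint density is
$$1+\sum_{\beta\in I}\tau^\beta\tilde h_\beta(u)\tilde h_\beta(v).$$

For $\beta\ne0$ we have $\|\tilde h_\beta\|_2\le1$. By (4) and the bound $\gamma(\|u\|>R)\le2^{k/2}e^{-R^2/4}$,
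$$\|\tilde h_\beta-h_\beta\|_2\le\|h_\beta\mathbb 1_{\|u\|>R}\|_2\le3^{|\beta|/2}\,2^{k/8}e^{-R^2/16}.$$
Multiplying by $2\tau^\beta$ and summing proves (7) for these channels.

It remains to remove the randomization. Partition $\mathbb R^K$ into small cubes. On each cube $D$, choose $\mathbf f$ to send the atomless law of $X$ given $X\in D$ to the law of $U$ given $X\in D$. Then $\mathbf f(X)\sim\gamma$. The operators $\psi\mapsto\mathbb E[\psi(X)|U=\cdot\,]$ and $\psi\mapsto\mathbb E[\psi(X)|\mathbf f(X)=\cdot\,]$ are $L^2$ contractions that agree on functions constant on cubes. Each joint density is the image of $L_\sigma$ under the tensor square of the corresponding operator. The two densities therefore differ in $L^2$ by at most $2\|L_\sigma-\bar L_\sigma\|_2$, where $\bar L_\sigma$ is the average of $L_\sigma$ over products of cubes. This tends to zero with the side length, so it can be absorbed in (7). □

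### C. The Optimum Error Exponent

**Theorem 1.** *Fix any $\sigma$ with exponents $\mathbf a$.*

1. *If $\kappa<\infty$, then every $\tau$ with exponents $\mathbf b$ has $\delta(\sigma,\tau)\ge\epsilon^{\kappa+o(1)}$.*
2. *Some $\tau$ with exponents $\mathbf b$ has $\delta(\sigma,\tau)=O(\epsilon^T)$ for every $T<\kappa$. Deterministic features with exactly standard Gaussian marginals suffice.*

*Consequently, $\mathbf b$ is attainable if and only if $N(\mathbf a)\le N(\mathbf b)$.*

*Proof.* Enumerate the multi-indices so that $\mathbf a\cdot\alpha^{(n)}=N_n(\mathbf a)$ and $\mathbf b\cdot\beta^{(n)}=N_n(\mathbf b)$.

Part 1 is a total variation form of the spectral inequality in [7]. Choose $n$ with $\kappa=N_n(\mathbf b)<N_n(\mathbf a)$. The polynomials $h_{\beta^{(0)}},\dots,h_{\beta^{(n)}}$ are linearly independent on the unit ball. Hence there are bounded $\psi_0,\dots,\psi_n$, independent of $\epsilon$, with $\int\psi_lh_{\beta^{(m)}}\,d\gamma=\mathbb 1_{l=m}$ for $l,m\le n$. For a law $P$ of $(U,V)$, let $\mathbf M(P)$ be the matrix with entries $\mathbb E[\psi_l(U)\psi_m(V)]$.

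By (2), $\mathbf M(Q_\tau)$ is a sum of positive semidefinite matrices. Keeping only the terms $\beta^{(0)},\dots,\beta^{(n)}$ shows that its least eigenvalue is at least $\epsilon^{\kappa+o(1)}$.

For a chain (1), the expansion (3) gives $\mathbf M(P_{U,V})=\sum_\alpha\sigma^\alpha\mathbf p_\alpha\mathbf q_\alpha^{\rm T}$. Here $\sum\|\mathbf p_\alpha\|^2$ and $\sum\|\mathbf q_\alpha\|^2$ are $O(1)$ by Bessel's inequality. The terms $\alpha^{(0)},\dots,\alpha^{(n-1)}$ together have rank at most $n$, and the remainder has norm at most $\epsilon^{N_n(\mathbf a)+o(1)}$. The least singular value of this $(n+1)\times(n+1)$ matrix is thus at most $\epsilon^{N_n(\mathbf a)+o(1)}$. The two matrices differ by $O(d_{\rm TV}(P_{U,V},Q_\tau))$, which proves Part 1.

For Part 2, put $R=\ln(1/\epsilon)$. Choose $\eta=\eta(\epsilon)\to0$ such that $\eta\ge R^{-1/2}$ and $\sigma_i\ge\epsilon^{a_i(1+\eta)}$ for all $i$. Set $\tau_j=\epsilon^{b_j(1+2\eta)}$.

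Given $0<T<\kappa$, let $I=\{\beta\ne0:\mathbf b\cdot\beta\le T\}$ and match $\beta^{(n)}$ with $\alpha^{(n)}$. By the definition of $\kappa$, we have $\mathbf a\cdot\alpha(\beta)\le\mathbf b\cdot\beta$ on $I$, so
$$\tau^\beta/\sigma^{\alpha(\beta)}\le\epsilon^{\eta b_1}\le e^{-b_1\sqrt R}.$$
Since $I$ is finite, (6) holds for small $\epsilon$. The last term of (7) is smaller than every power of $\epsilon$. The first is at most $(\sum_{\mathbf b\cdot\beta>T}\epsilon^{2\mathbf b\cdot\beta})^{1/2}=O(\epsilon^T)$. □

Comparing $N_1$ shows that $b_1\ge a_1$ is necessary, so the strongest correlation cannot gain in order. The weakest can gain a great deal.

**Corollary 1.** *Let $k=K\ge2$ and $\bar a=(a_1\cdots a_k)^{1/k}$. Every attainable $\mathbf b$ satisfies $\prod_jb_j\ge\prod_ia_i$, and hence $b_k\ge\bar a$. If $a_k\ge(k+1)!\,\bar a$, then $(\bar a,\dots,\bar a)$ is attainable.*

*Proof.* The first claim follows from $n_{\mathbf a}(T)\sim T^k/(k!\prod_ia_i)$ as $T\to\infty$.

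For the second, bound the number of lattice points in each slice $\alpha_k=j$ from below by the volume of the slice. Then apply the trapezoid inequality to the convex function $x\mapsto(T-xa_k)_+^{k-1}$:
$$n_{\mathbf a}(T)\ge\sum_{j\ge0}\frac{(T-ja_k)_+^{k-1}}{(k-1)!\prod_{i<k}a_i}\ge\frac{T^k+\frac k2a_kT^{k-1}}{k!\,\bar a^k}.$$
For each integer $d\ge1$ this gives
$$n_{\mathbf a}(d\bar a)\ge\frac{d^k+(k+1)!\,d^{k-1}}{k!}\ge\binom{d+k}{k}=n_{(\bar a,\dots,\bar a)}(d\bar a).$$
The last counting function jumps only at multiples of $\bar a$, so Theorem 1 applies. □

## IV. Errors Beyond All Orders

### A. A Stretched-Exponential Upper Bound

**Theorem 2.** *Suppose that $0<r_0<b_1$ and $N(\mathbf a)\le N(b_1-r_0,\dots,b_k-r_0)$. Then, for all $\sigma,\tau$ with exponents $\mathbf a,\mathbf b$ and every $0<r<r_0$, we have $\delta(\sigma,\tau)\le\exp(-\epsilon^{-r})$ for small $\epsilon$.*

*Proof.* Let $I$ contain every nonzero $\beta$. Matching the two ordered lists gives an injection with
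$$\mathbf a\cdot\alpha(\beta)\le\mathbf b\cdot\beta-r_0|\beta|.$$
In particular, $|\alpha(\beta)|\le b_k|\beta|/a_1$. Take $R^2=\epsilon^{-r'}$ with $r<r'<r_0$. The term indexed by $\beta$ in (6) is at most $\epsilon^{(r_0-r'-o(1))|\beta|/2}$, uniformly in $\beta$. Hence (6) holds for small $\epsilon$, and (7) gives $\delta\le C_ke^{-R^2/16}$. □

### B. An Obstruction from Common Information

Our first lower bound uses the Gaussian variable that attains Wyner's common information [12], [13]. After a reweighting by local functions, it would have to locate $U$ more precisely than its noise allows.

**Theorem 3.** *Suppose that $r>0$ satisfies*
$$\sum_j(r-b_j)_+>\sum_i(r-a_i)_+. \tag{8}$$
*Then, for all $\sigma,\tau$ with exponents $\mathbf a,\mathbf b$, we have $\delta(\sigma,\tau)\ge\exp(-\epsilon^{-r})$ for small $\epsilon$.*

*Proof.* Put $R^2=\epsilon^{-r}$. Since (8) is an open condition on $r$, it suffices to exclude chains with $d_{\rm TV}(P_{U,V},Q_\tau)\le e^{-(k+1)R^2}$ along a sequence $\epsilon\to0$.

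Write $X_i=\sqrt{\sigma_i}W_i+\sqrt{1-\sigma_i}Z_i$ and $Y_i=\sqrt{\sigma_i}W_i+\sqrt{1-\sigma_i}Z_i'$, with $W,Z,Z'$ independent standard Gaussian vectors. Then $U$ and $V$ are independent given $W$. Given $(X,Y,U,V)$, the variable $W$ has a density $p(w|X,Y)$ with independent coordinates
$$W_i\sim\mathtt N\Big(\frac{\sqrt{\sigma_i}(X_i+Y_i)}{1+\sigma_i},\ \frac{1-\sigma_i}{1+\sigma_i}\Big). \tag{9}$$

Define
$$\omega(u)=\prod_j\exp\Big\{\frac{u_j^2-R^2}{2(1+\tau_j)}\Big\}\mathbb 1_{|u_j|\le R}\le1.$$
Let $\tilde P$ and $\tilde Q$ be obtained from $P_{W,X,Y,U,V}$ and $Q_\tau$ by weighting with $\omega(U)\omega(V)$ and normalizing. This preserves both the conditional independence and (9). Both normalizing constants are at least $e^{-kR^2}/4$ for small $\epsilon$, so
$$d\tilde P/dP\le4e^{kR^2},\qquad d_{\rm TV}(\tilde P_{U,V},\tilde Q)=O(e^{-R^2}). \tag{10}$$

Under $\tilde Q$, the pairs $(U_j,V_j)$ are independent, with densities on $[-R,R]^2$ proportional to
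$$\exp\Big\{-\frac{\tau_j(u-v)^2}{2(1-\tau_j^2)}\Big\}.$$
The density of $U_j-V_j$ is a Gaussian density times a decreasing function of the absolute value, so its second moment is at most $1/\tau_j$. The density of $U_j$ varies by a factor of at most two on $[-R,R]$, so it is at most $1/R$.

Let $S=\{(u,v):|u_j-v_j|\le\sqrt{2k/\tau_j}\text{ for all }j\}$. Chebyshev's inequality, the density bound, and (10) give
$$\tilde P((U,V)\in S)\ge\tfrac12-o(1),\qquad\sup_v\tilde P((U,v)\in S)\le\epsilon^{\frac12\sum_j(r-b_j)_++o(1)}. \tag{11}$$

Let $B$ be the set of $(x,y)$ whose coordinates are all at most $2\sqrt kR$ in absolute value. By (10), $\tilde P((X,Y)\notin B)=o(1)$. By (9), the envelope $m(w)=\sup_{(x,y)\in B}p(w|x,y)$ satisfies
$$\int m(w)\,dw\le\prod_i\big(1+O(\sqrt{\sigma_i}R)\big)\le\epsilon^{-\frac12\sum_i(r-a_i)_++o(1)}.$$
Put $\pi(u,w)=\tilde P((u,V)\in S\mid W=w)$. Conditional independence yields
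$$\begin{aligned}\tilde P((U,V)\in S)=\tilde{\mathbb E}\,\pi(U,W)&\le o(1)+\int m(w)\,\tilde{\mathbb E}\,\pi(U,w)\,dw\\&\le o(1)+\sup_v\tilde P((U,v)\in S)\int m(w)\,dw.\end{aligned}$$
By (8) the right side tends to zero, contradicting (11). □

### C. An Obstruction from Positivity

The second lower bound rests on the fact that $h_2(x)=(x^2-1)/\sqrt2$ is bounded below. Its conditional mean can therefore imitate a linear function only over a limited range.

**Theorem 4.** *Let $\mathbf a=(1,a)$ and $\mathbf b=(b,b)$, with $2\le b<\min\{a,7/3\}$. Then, for all $\sigma,\tau$ with these exponents and every $r>b-2$, we have $\delta(\sigma,\tau)\ge\exp(-\epsilon^{-r})$ for small $\epsilon$.*

*Proof.* The interval $b-2<r<(3-b)/2$ is nonempty because $b<7/3$. It suffices to take $r$ in this interval, put $R^2=\epsilon^{-r}$, and exclude chains with error at most $e^{-3R^2}$ along a sequence $\epsilon\to0$. Let $t=\tau_2R^2=\epsilon^{b-r+o(1)}$. Our choices ensure that
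$$(\tau_1R^2)^2+(\sigma_1R^2)^3+\sigma_2R^2+\sigma_1^2+e^{-R^2}=o(t). \tag{12}$$

For $z\in\{0,\pm Re_1,\pm Re_2\}$, let $A_z$ be the unit disc centered at $z$. For small $\epsilon$, the events $U\in A_z$ and $V\in A_z$ have probability at least $e^{-0.6R^2}$ under both $P_{U,V}$ and $Q_\tau$. Put
$$F_\alpha(z)=\mathbb E[h_\alpha(X)\mid U\in A_z],\qquad G_\alpha(z)=\mathbb E[h_\alpha(Y)\mid V\in A_z].$$
Hölder's inequality and (4), with $p=R^2$, give
$$|F_\alpha(z)|,\ |G_\alpha(z)|\le eR^{|\alpha|}. \tag{13}$$
By (3),
$$\Lambda(z,z')\triangleq\frac{P(U\in A_z,V\in A_{z'})}{P(U\in A_z)P(V\in A_{z'})}=\sum_\alpha\sigma^\alpha F_\alpha(z)G_\alpha(z').$$
Let $\mathbf M$ be the $4\times4$ matrix, indexed by the nonzero centers, with entries $\Lambda(z,z')-\Lambda(z,0)-\Lambda(0,z')+\Lambda(0,0)$. By (12) and (13), $\mathbf M=\mathbf M_1+o(t)$, where
$$\mathbf M_1=\sigma_1\mathbf p_1\mathbf q_1^{\rm T}+\sigma_1^2\,\mathbf p_2\mathbf q_2^{\rm T}.$$
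Here $\mathbf p_j(z)=F_{(j,0)}(z)-F_{(j,0)}(0)$, and $\mathbf q_j$ is defined in the same way from $G$.

Replacing $P_{U,V}$ by $Q_\tau$ changes $\Lambda$ by $O(e^{-R^2})$. Expand the resulting ratios by (2). The bound (13) applies to this expansion as well, so the terms of degree two and higher contribute $O((\tau_1R^2)^2)$. The Gaussian centroids of the discs are $0$ and $\pm\bar Re_j$, with $|\bar R-R|\le1$. Therefore
$$\mathbf M_1=\bar R^2\big(\tau_1\mathbf d_1\mathbf d_1^{\rm T}+\tau_2\mathbf d_2\mathbf d_2^{\rm T}\big)+o(t), \tag{14}$$
where $\mathbf d_j$ equals $\pm1$ at $\pm Re_j$ and is zero elsewhere.

By (14), the second singular value of $\mathbf M_1$ is at least $t$. Thus $\mathbf M_1$ has rank two, and $\mathbf p_2=\mathbf M_1\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|\le\|\mathbf p_2\|/t$. Since $\mathbf 1^{\rm T}\mathbf d_j=0$, (14) gives $\mathbf 1^{\rm T}\mathbf p_2=o(\|\mathbf p_2\|)$.

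On the other hand, $h_2\ge-1$ and $F_{(2,0)}(0)\le P(U\in A_0)^{-1/2}\le2$. Every entry of $\mathbf p_2$ is thus at least $-3$, so $\|\mathbf p_2\|\le\mathbf 1^{\rm T}\mathbf p_2+24$. It follows that $\|\mathbf p_2\|=O(1)$, and likewise $\|\mathbf q_2\|=O(1)$. Then $\mathbf M_1$ is within $O(\sigma_1^2)=o(t)$ of a matrix of rank one, a contradiction. □

## V. Connection to Symplectic Embeddings

For two modes, the numbers $N_n(\mathbf a)$ are Hutchings' embedded contact homology capacities [14] of the ellipsoid
$$\mathcal E(a_1,a_2)=\{z\in\mathbb C^2:\pi|z_1|^2/a_1+\pi|z_2|^2/a_2\le1\}.$$
We use the following two published results.

**Lemma 3** (McDuff [8]). *The interior of $\mathcal E(a_1,a_2)$ embeds symplectically in $\mathcal E(b_1,b_2)$ if and only if $N(a_1,a_2)\le N(b_1,b_2)$.*

For $a\ge1$, let $c(a)$ be the infimum of those $b$ for which the interior of $\mathcal E(1,a)$ embeds symplectically in the ball $\mathcal E(b,b)$.

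**Lemma 4** (McDuff–Schlenk [9]). *Let $g_0=g_1=1$ and $g_{n+2}=3g_{n+1}-g_n$, giving the alternate Fibonacci numbers $1,1,2,5,13,\dots$. For every $n\ge0$,*
$$c(a)=\begin{cases}a\,g_n/g_{n+1},&(g_{n+1}/g_n)^2\le a\le g_{n+2}/g_n,\\ g_{n+2}/g_{n+1},&g_{n+2}/g_n\le a\le(g_{n+2}/g_{n+1})^2.\end{cases}$$
*These steps accumulate at $a_\infty=(7+3\sqrt5)/2$. Moreover, $c(a)=(a+1)/3$ on $[a_\infty,7]$, and $c(a)=\sqrt a$ for $a\ge(17/6)^2$.*

The remaining interval is also computed in [9].

**Theorem 5.** *Let $K=k=2$ and $\mathbf a=(1,a)$.*

1. *The vector $\mathbf b$ is attainable if and only if the interior of $\mathcal E(1,a)$ embeds symplectically in $\mathcal E(b_1,b_2)$. The least attainable $b_2$ is $c(a)$. It equals the CCA exponent $a$ exactly when $a\le2$.*
2. *If $a>2$ and $\tau_2=\epsilon^{c(a)+o(1)}$, then for small $\epsilon$ no chain (1) produces $Q_\tau$ exactly.*
3. *If $\mathbf b=(b,b)$ and $c(a)<b<(1+a)/2$, then*
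$$\exp\big(-\epsilon^{-(2b-1)-o(1)}\big)\le\delta(\sigma,\tau)\le\exp\big(-\epsilon^{-(b-c(a))+o(1)}\big).$$
4. *If $\mathbf b=(b,b)$, $2<a\le4$, and $2<b<\min\{a,7/3\}$, then*
$$\delta(\sigma,\tau)=\exp\big(-\epsilon^{-(b-2)+o(1)}\big).$$

*Proof.* The equivalence in Part 1 combines Theorem 1 and Lemma 3. We have $N(b_1,b_2)\le N(b_2,b_2)$, and the condition $N(1,a)\le N(b,b)$ is closed in $b$. Hence the least attainable $b_2$ is $c(a)$. Lemma 4 gives $c(a)=a$ on $[1,2]$ and $c(a)=2$ on $[2,4]$. For $a\ge4$, the inequality $N(1,a)\le\frac a4N(1,4)$ gives $c(a)\le a/2$. This proves Part 1.

If $\mathbf b=(b,b)$ with $1\le b<(1+a)/2$, then every $r\in(2b-1,a)$ satisfies (8), because $2(r-b)>r-1$. Theorem 3 thus gives the lower bound in Part 3. Theorem 2, with $r_0=b-c(a)$, gives the upper bounds in Parts 3 and 4. Theorem 4 gives the lower bound in Part 4.

For Part 2, adding Gaussian noise to the first mode reduces the claim to $\tau_1=\tau_2$. Apply Theorem 4 if $2<a\le4$. If $a>4$, then $c(a)<(1+a)/2$, and Theorem 3 applies as above. □

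**Example 1.** *Let the source have correlations $(\epsilon,\epsilon^4)$. For every integer $d\ge0$,*
$$n_{(1,4)}(2d)=\sum_{0\le j\le d/2}(2d-4j+1)=\binom{d+2}2=n_{(2,2)}(2d).$$
*So both correlations can be made $\epsilon^{2+o(1)}$, with features that are jointly Gaussian to all orders. The weak mode is essential to this. If it is discarded, then $\kappa=4$, and the least error is $\epsilon^{4+o(1)}$. For the sources $(\epsilon,\epsilon^5)$ and $(\epsilon,\epsilon^{100})$, the best second correlations are $\epsilon^{5/2+o(1)}$ and $\epsilon^{10+o(1)}$, respectively.*

The link to symplectic geometry passes through the numerical criterion, and we do not construct features from embeddings. We have not closed the gap in Part 3 in general, nor determined which weakly dependent Gaussian pairs can be converted into one another with no error at all.
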